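# The Exact Minimax Error of Localizing Changes in Sparse Gaussian Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how accurately change points can be localized in a high-dimensional linear regression whose piecewise constant coefficients share a support of size $d_0$. The noise and covariates are Gaussian, and the design covariance is arbitrary and unknown. Suppose there are at most $K\ge2$ changes, with spacing at least $\Delta$ and size at least $\kappa$. Put $\mathcal I=\log(1+\kappa^2/4\sigma^2)$ and $\mathcal R=d_0\log(p/d_0)/\Delta$. If $1\ll d_0\ll p$, $\limsup\mathcal R/\mathcal I<1$, and some growth conditions on $\Delta$, $K$ and $\alpha$ hold, then the minimax localization error at confidence $1-\alpha$ is, up to rounding,
$$(1+o(1))\max\left\{\frac{\log(1/\alpha)}{\mathcal I-\mathcal R},\ \frac{\log(K/\alpha)}{\mathcal I}\right\}.$$
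Thus the cost of not knowing the support and the cost of having many change points combine through a maximum. We show that this fails when the support may vary between segments. The estimator attaining the bound uses the parameters of the class and takes exponential time.

## 1 INTRODUCTION

Sparse regression with coefficients that change at unknown times is a standard model for non-stationary high-dimensional data. Rinaldo, Wang, Wen, Willett and Yu [1] studied it when all segments share one sparse support and the number of change points may grow. We consider the Gaussian version of their model.

**Model 1.** We observe
$$y_t=x_t^\top\beta_t^*+\varepsilon_t,\qquad t=1,\dots,n,$$
where the $x_t\sim N(0,\Sigma)$ in $\mathbb R^p$ and the $\varepsilon_t\sim N(0,\sigma^2)$ are all independent, and $\Sigma$ is an unknown positive definite matrix. All $\beta_t^*$ vanish outside one unknown set $S$ of size $d_0$. For some unknown $K_0\le K$ there are integers $0=\eta_0<\dots<\eta_{K_0+1}=n$ such that $\beta^*_t$ is constant on each segment $(\eta_{k-1},\eta_k]$. Each segment has length at least $\Delta$, and
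$$\|\Sigma^{1/2}(\beta^*_{\eta_k+1}-\beta^*_{\eta_k})\|_2\ge\kappa,\qquad k=1,\dots,K_0 .$$

Let $\mathcal P$ be this class of distributions. All its parameters may depend on $n$. The *minimax localization error* $\epsilon^*$ at level $\alpha$ is the least integer $\epsilon\ge0$ for which some estimator, possibly randomized, satisfies
$$\inf_{P\in\mathcal P}P\Big\{\widehat K=K_0,\ \max_{k\le K_0}|\widehat\eta_k-\eta_k|\le\epsilon\Big\}\ge1-\alpha .$$

Rinaldo et al. obtained an error of order $d_0\sigma^2\kappa^{-2}\log(n\vee p)$ when $\Delta\kappa^2/\sigma^2$ exceeds $d_0^2K$ by a logarithmic factor. They left open the range down to $\Delta\kappa^2/\sigma^2\asymp d_0$. Later work weakened the condition [2], or removed $d_0$ from the error when the signal is strong and $K$ is bounded [3, 4]. We ask where such improvements must end. The answer involves
$$\mathcal I=\log\Big(1+\frac{\kappa^2}{4\sigma^2}\Big),\qquad \mathcal R=\frac{d_0\log(p/d_0)}{\Delta},\qquad \bar\epsilon=\max\left\{\frac{\log(1/\alpha)}{\mathcal I-\mathcal R},\ \frac{\log(K/\alpha)}{\mathcal I}\right\}.$$

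Our contributions are as follows. They are asymptotic and hold under Assumption 1, which requires in particular that $1\ll d_0\ll p$ and $\limsup\mathcal R/\mathcal I<1$.

- We prove that $\epsilon^*+1/2\ge(1-o(1))\bar\epsilon$, provided that $K\ge2$ and $\alpha$ is not extremely small. The bound already holds for $\Sigma=I_p$.
- We construct an exponential-time estimator that attains this bound for every $\Sigma$, with no eigenvalue conditions. The jump size may vanish or diverge.
- We show that the common support is responsible for the form of $\bar\epsilon$. If supports may vary between segments, $K\ge 2$, and $K/\alpha$ is not extremely large, the lower bound rises to $\log(K/\alpha)/(\mathcal I-\mathcal R)$.

We write $(s,e]=\{s+1,\dots,e\}$, and $x(V)$ for the coordinates of $x$ in $V$. The family of all $d_0$-element subsets of $\{1,\dots,p\}$ is $\mathcal T$. Limits are taken as $n\to\infty$.

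## 2 METHODS

The inputs are $\Delta$, $d_0$, $\mathcal I$, a target error $\epsilon$ and a constant $\delta\in(0,1/20]$. Put
$$h=\lfloor\delta\Delta\rfloor,\qquad\tau=\delta\sqrt{\mathcal I},\qquad w=2\epsilon+1 .$$
The *grid* consists of the multiples $g$ of $h$ in $[\Delta-2h,\,n-\Delta+2h]$. At a grid point $g$, the *pair* $\langle a,b\rangle$ consists of the two intervals $(g-b,g-a]$ and $(g+a,g+b]$.

### 2.1 Selecting Variables

For an interval $B$ and a set of variables $V$, let
$$\mathcal L_B(V)=\frac12\log\min_b\sum_{t\in B}\big(y_t-x_t(V)^\top b\big)^2 .$$
For a pair, $\mathcal L_B$ is the sum over its two intervals. The *gain* from adding $T$ to $V$ is
$$\widehat\gamma_B(T\mid V)=\mathcal L_B(V)-\mathcal L_B(V\cup T)\ge0 .$$

We select variables twice. The first selection is local. Set
$$L=\lceil27/\delta^3\rceil,\quad J=\lceil10L/\delta^3\rceil,\quad m=\Big\lfloor\frac{\Delta-7h}{J}\Big\rfloor,\quad \rho^2=\frac{\mathcal R}{1-7\delta}+\tau^2,\quad N=\lceil e^{2m\rho^2}\rceil,$$
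and let $B_j=\langle5h+(j-1)m,\,5h+jm\rangle$ for $j=1,\dots,J$.

**Algorithm 1 (Sieve at the grid point $g$).**

1. Let $V_0$ minimize $\mathcal L_{\langle4h,5h\rangle}$ over $\mathcal T$.
2. Grow a tree with nodes $(j,V,\mathcal C)$ from the root $(0,V_0,\mathcal T)$.
   - If $j<J$, a node has the *sieve child* $\big(j+1,\,V,\,\{T\in\mathcal C:\widehat\gamma_{B_{j+1}}(T\mid V)\ge(\rho+\tau)^2\}\big)$.
   - If $\mathcal C\neq\emptyset$ and the path to the node has fewer than $L$ merges, it has $N$ *merge children* $(j,V\cup T_i,\mathcal C)$. The $T_i$ are fresh independent uniform draws from $\mathcal C$.
3. Among the sets $V$ in the tree, output a minimizer $V_g^{\rm loc}$ of $\mathcal L_{\langle3h,4h\rangle}$.

The second selection pools the whole series. Consider the blocks $A_i=(ih,(i+1)h]\subset(0,n]$. For each residue $c$ modulo 7, let
$$\widehat T_c\in\operatorname*{arg\,min}_{T\in\mathcal T}\ \max_{T'\in\mathcal T}\ \big|\{i\equiv c:\ \widehat\gamma_{A_i}(T'\mid T)>\tau^2\}\big| .\tag{1}$$
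Put $V_g=V_g^{\rm loc}\cup\widehat T_{c(g)}$, where $c(g)\equiv g/h+3$. With this residue, $V_g$ does not use the data in $(g-3h,g+3h]$.

### 2.2 Local Refinement

**Algorithm 2.**

1. *Scores.* At each grid point $g$, regress $y$ on $x(V_g)$ separately on the left and right intervals of $\langle2h,3h\rangle$. The least squares coefficients and unbiased residual variances define Gaussian conditional densities $\widehat f_1$ and $\widehat f_2$. For $t$ in the *window* $(g-2h,g+2h]$, put
$$Z_t=\tfrac12\log\big\{\widehat f_2(y_t\mid x_t)/\widehat f_1(y_t\mid x_t)\big\}.$$
2. *Detection.* Cut each interval of $\langle h,2h\rangle$ into runs of length $\ell=\lceil2/(\delta\mathcal I)\rceil$, discarding the remainder. Compare the sum of $Z_t$ over the $i$th right run with the sum over the $i$th left run. Flag $g$ if the right sum is strictly larger in more than $5/8$ of the comparisons.
3. *Counting.* Group flagged points that are within $4h$ of each other. Let $\widehat K$ be the number of groups, and keep the leftmost point of each.
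4. *Refinement.* For each retained $g$, put $F(j)=-\sum_{g-2h<t\le j}Z_t$ for $|j-g|\le2h$. With $a$ and $j$ in this range and $\max\emptyset=-\infty$, output
$$\widehat\eta=\epsilon+\min\Big\{a:\ \max_{j\le a}F(j)\ge\max_{j\ge a+w}F(j)\Big\}.\tag{2}$$

Rule (2) matters for the constant. On the event that we use to bound its error by $\epsilon$, a maximizer of $F$ is only guaranteed an error of $2\epsilon$.

## 3 MAIN RESULTS

### 3.1 Assumptions

**Assumption 1.**

**a.** (Sparsity). $d_0\to\infty$ and $p/d_0\to\infty$.

**b.** (Confidence). $\alpha\le1/2$ and $K/\alpha\to\infty$.

**c.** (Sample size). $n\ge2(K+1)\Delta$ and $d_0+\log\frac{n}{\alpha\Delta}=o(\Delta\min\{1,\mathcal I\})$.

**d.** (Signal-to-noise ratio). $\limsup\mathcal R/\mathcal I<1$.

When $\kappa=o(\sigma)$, condition (d) says that $\Delta\kappa^2$ exceeds $4\sigma^2d_0\log(p/d_0)$ by a fixed factor greater than one. The requirement on $d_0$ in (c) follows from (a) and (d) whenever $\mathcal I=o(\log(p/d_0))$.

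### 3.2 Localization Rates

**Theorem 1.** *Let Assumption 1 hold and fix $\xi>0$. For all sufficiently small fixed $\delta$ and any integer $\epsilon\ge(1+\xi)\bar\epsilon-1/2$, the output of Algorithm 2 satisfies*
$$\inf_{P\in\mathcal P}P\Big\{\widehat K=K_0,\ \max_{k\le K_0}|\widehat\eta_k-\eta_k|\le\epsilon\Big\}\ge1-o(\alpha).$$

The matching lower bound needs
$$K\ge2\qquad\text{and}\qquad\log\log(e/\alpha)=o(\log(p/d_0)).\tag{3}$$

**Corollary 2.** *Under Assumption 1 and (3),*
$$\epsilon^*=\big\lceil(1+o(1))\,\bar\epsilon-\tfrac12\big\rceil .$$

The two terms of $\bar\epsilon$ cross at
$$\log K=\frac{\mathcal R}{\mathcal I-\mathcal R}\log(1/\alpha).$$
Below this value the number of change points has no first-order effect on the error. Above it the dimension and the sparsity have none.

For example, take $p=d_0^2$, $\kappa=2\sigma$, $\Delta\sim d_0\log_2p$, $\alpha=1/p$, $K\sim2p^b$ with $b\ge0$, and $n=2(K+1)\Delta$. Then
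$$\epsilon^*\sim\max\{2,\,1+b\}\log_2p .$$
Here $p$ change points can be localized simultaneously as accurately as two.

Under the same conditions, the corollary places the threshold for exact recovery ($\epsilon^*=0$) at $\bar\epsilon=1/2$, that is, at
$$\mathcal I=\max\{\mathcal R+2\log(1/\alpha),\ 2\log(K/\alpha)\}.$$

### 3.3 Comparisons

*Regression.* For Gaussian data and bounded jumps, Cho and Owens [2] obtain the error order of [1] under $\Delta\kappa^2\gtrsim d_0\log(n\vee p)$. Xu et al. [3] derive limit laws on the scale $\kappa^{-2}$ for bounded $K$ and $\kappa$, under a stronger signal condition. For bounded $K$, Li, Wang and Rinaldo [4, Theorem 3.7] bound the error by a multiple of $1+\sigma^2\kappa^{-2}\log^2(1/\alpha)$ when $\Delta\kappa^2\gg\sigma^2d_0^2\log^3(n\vee p)$. Cho and Li [5] study the order of the detection boundary for a single change. These methods are efficient, and several allow more general distributions than we do. These papers do not identify the minimax localization constant.

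Lemma 4 of [1] states a lower bound of order $d_0\sigma^2/\kappa^2$ on the expected error. It cannot hold as stated, as [3, 4] already suggest. Take $K=1$, $\kappa=\sigma$, $p=n$, $d_0=\lceil n^{1/3}\rceil$, $\Delta=\lfloor n/4\rfloor$ and $\alpha=1/n$. Theorem 1 then gives expected error $O(\log n)$. The proof in [1] randomizes the coefficient vector and then discards the observations outside the disputed window, although they carry information about that vector. Our Lemma 12 accounts for this information.

*Mean changes.* Verzelen et al. [7] established the order $\log K$ of the maximal error for univariate means. The closest result to ours is due to Reale, Price and Robertson [6]. They consider one sparse mean change of diverging size in independent Gaussian series. They show that the exponent of the probability of missing the exact date is a fraction $1-1/r$ of the oracle exponent, where $r>1$ is the ratio of the signal to the cost of searching for the support.

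The first term of $\bar\epsilon$ is the regression counterpart of their result, and our least favorable prior has the same form as theirs, with a visible part and a hidden part. In regression the hidden part also acts as noise, and the subtraction takes place on the scale of $\mathcal I$. Their upper bound thresholds independent coordinates, whereas ours must handle an arbitrary unknown $\Sigma$. The interaction with $K$ has no analogue in their single-change setting.

*Techniques.* The equation $\mathcal I=\mathcal R$ is the all-or-nothing threshold of Reeves, Xu and Zadik [8] for $2\Delta$ samples and signal energy $\kappa^2/4$. Our use of divergence increments is related to their area argument. The sectioned prior comes from sparse superposition codes [9], and Lemma 11 is a soft-covering bound in the style of Hayashi [10]. Rule (2) belongs to the interval-type estimators of large deviation theory [11]. Algorithm 1 is a relative of the halving algorithm [12] and of progressive mixtures [13].

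### 3.4 Lower Bounds

**Theorem 3.** *Let Assumption 1(a)–(c) hold. The following bounds hold even if $\Sigma=I_p$ is known.*

*(i) We have $\epsilon^*+\frac12\ge(1-o(1))\log(K/\alpha)/\mathcal I$.*

*(ii) If (3) holds and $\alpha\to0$, then*
$$\epsilon^*+\frac12\ge\frac{\log(1/\alpha)}{(\mathcal I-\mathcal R)_++o(\mathcal I)} .$$

Part (ii) shows that the constant in Assumption 1(d) is sharp for localization at the order $\log(1/\alpha)/\mathcal I$. If $\liminf\mathcal R/\mathcal I\ge1$, then $\epsilon^*+1/2$ is of strictly larger order.

The coefficients in our constructions have entries of size $O(\kappa/\sqrt{d_0})$. When $\kappa^2=o(d_0)$, they satisfy the boundedness assumption of [1], so the bounds also apply to the sub-Gaussian model of that paper.

**Proposition 4.** *Enlarge $\mathcal P$ by allowing each segment its own support of size $d_0$. Suppose that Assumption 1 holds, $K\ge2$, and $\log\log(eK/\alpha)=o(\log(p/d_0))$. Then the minimax error over the larger class satisfies*
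$$\epsilon^*+\frac12\ge(1-o(1))\frac{\log(K/\alpha)}{\mathcal I-\mathcal R}.$$

Hence, with many change points and $\mathcal R/\mathcal I$ close to one, a common support improves the error by an arbitrarily large constant factor.

## 4 DISCUSSION

In the regime of Corollary 2, no further first-order improvement of the localization guarantees of [1] is possible for Gaussian data. We have not shown that the constant is attainable in polynomial time, or without knowledge of $\Delta$, $d_0$ and $\kappa/\sigma$. We also do not determine the minimax error when $\mathcal R\ge\mathcal I$, or when $\Delta$ is of order $d_0$.

# Supplementary Materials

By rescaling we take $\sigma=1$ throughout.

## 5 Proof of Theorem 1

### 5.1 Sketch of the Proofs

An interval is *pure* if $\beta^*_t$ is constant on it, and a pair is pure if both its intervals are. For a pure interval put
$$\Phi(V)=\tfrac12\log\operatorname{Var}(y_t\mid x_t(V)).$$
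For a pure pair, add the two values. Then $\Phi$ is nonnegative, is nonincreasing in $V$, and vanishes for $V\supset S$. The population gain is $\gamma(T\mid V)=\Phi(V)-\Phi(V\cup T)$, so that $\gamma(S\mid V)=\Phi(V)$.

A grid point is *active* if it lies within $2h$ of a change point. Each change point has at most five active points. At an active $g$, all pairs $\langle a,b\rangle$ with $2h\le a<b\le\Delta-2h$ are pure and share one function $\Phi=\Phi_g$.

Lemma 9 shows that the variables $V$ give an error exponent of at least about $\mathcal I-\Phi_g(V)$. Lemma 7 shows that the sieve makes $\Phi_g$ at most about $\mathcal R$ at every active point. Lemma 8 shows that pooling makes $\Phi_g$ much smaller than $\mathcal I$ at all but boundedly many active points. These two cases give the two terms of $\bar\epsilon$.

Constants and $o(\cdot)$ terms may depend on $\delta$, but are uniform over $\mathcal P$. An event is *negligible* if its probability is at most $\exp(-c\Delta\min\{1,\mathcal I\})$ for a constant $c>0$ and all large $n$. By Assumption 1(c), a union of $O(n/\Delta)$ negligible events has probability $o(\alpha)$. By (a) and (d), for large $n$,
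$$\log|\mathcal T|\le d_0\log(ep/d_0)=(1+o(1))\Delta\mathcal R\le\Delta\mathcal I.\tag{4}$$

### 5.2 Large Probability Events

The first lemma is a finite-sample form of Fisher's variance-stabilizing transformation.

**Lemma 5.** *Let $B$ be an interval of length $\nu$, and let $V,T$ be fixed with $|V\cup T|\le D<\nu$. Suppose that $B$ is pure, or that $V\supset S$, in which case $\gamma=0$. Then, for $0<\lambda<1$,*
$$\mathbb E\exp\Big\{\lambda(\nu-D)\Big(\sqrt{\widehat\gamma_B(T\mid V)}-\sqrt{\gamma(T\mid V)}\Big)^2\Big\}\le4(1-\lambda)^{-D-2}.$$

*Proof.* Let $W=V\cup T$, which we may assume differs from $V$. Let $X_V,X_W$ be the design matrices on $B$. Let $\Pi$ project onto the orthogonal complement of the columns of $X_V$, and let $\Pi'$ project onto the column space of $\Pi X_W$.

If $V\supset S$, then given $(X_V,y)$ the range of $\Pi'$ is a uniformly distributed subspace of the range of $\Pi$. The law of $\widehat\gamma$ then does not depend on the coefficients. It therefore suffices to treat pure $B$.

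Write $\gamma=\log\cosh z$ and $\widehat\gamma=\log\cosh\widehat z$ with $z,\widehat z\ge0$. By Gaussianity, $y_t-\mathbb E[y_t\mid x_t(V)]$ is a constant multiple of $\zeta_t\sinh z+e_t$. Here $\zeta_t$ and $e_t$ are standard normal, $\zeta_t$ is a linear function of $x_t(W)$ independent of $x_t(V)$, and $e_t$ is independent of $x_t(W)$. Put
$$a=\|\Pi\zeta\|_2,\qquad b=\|(\Pi-\Pi')e\|_2,\qquad c=\|\Pi'e\|_2 .$$
Their squares are independent chi-squared variables with $\nu-|V|$, $\nu-|W|$ and $|W|-|V|$ degrees of freedom.

We have $b\sinh\widehat z=\|\Pi\zeta\sinh z+\Pi'e\|_2$, so $|b\sinh\widehat z-a\sinh z|\le c$. Therefore
$$a^2+b^2+c^2\ge a^2\cosh^2z+b^2\cosh^2\widehat z-2ab\sinh z\sinh\widehat z\ge2ab\cosh(\widehat z-z).$$
The function $\sqrt{\log\cosh z}$ is increasing on $[0,\infty)$. Its ratio to $z$ is nonincreasing, because $\tanh(z)/z$ is, so the function is subadditive. Hence
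$$(\sqrt{\widehat\gamma}-\sqrt\gamma)^2\le\log\cosh(\widehat z-z)\le\log\frac{a^2+b^2+c^2}{2ab}.$$

Let $j=\nu-D$. In distribution we may write $a^2+b^2+c^2=A+A'+A''$ with $A\le a^2$ and $A'\le b^2$, where $A,A'\sim\chi^2_j$ and $A''\sim\chi^2_{2(D-|V|)}$ are independent. Put $\psi(x)=x-1-\log x$. The inequality $\log x\le x-1$ gives
$$j\log\frac{A+A'+A''}{2\sqrt{AA'}}\le\frac j2\psi(A/j)+\frac j2\psi(A'/j)+\frac{A''}2 .$$
Chernoff's bound gives $\mathbb P\{\frac j2\psi(A/j)\ge x\}\le2e^{-x}$. So each of the first two terms has exponential moment at most $2/(1-\lambda)$ at $\lambda$. The third has exponential moment at most $(1-\lambda)^{-D}$. ∎

For a pure pair, the squared deviation is at most the sum of the two squared deviations, by the triangle inequality in $\mathbb R^2$. These two terms are independent.

Now let $\nu\asymp\Delta$, $D=O(d_0)$ and $\theta^2\asymp\mathcal I$. We have $D=o(\Delta\min\{1,\mathcal I\})$, and $\lambda<1$ is arbitrary. Markov's inequality therefore gives, for the intervals of Lemma 5 and for pure pairs,
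$$\mathbb P\big\{|\sqrt{\widehat\gamma}-\sqrt\gamma|\ge\theta\big\}\le\exp\{-\nu\theta^2+o(\Delta\mathcal I)\}.\tag{5}$$

**Lemma 6.** *Let $B$ be a pure pair of intervals of length $h$, and let $\theta^2\asymp\mathcal I$. Let $\mathcal V$ be a family of sets of size $O(d_0)$, independent of the data in $B$, with $\log|\mathcal V|\le h\theta^2/2$. Outside a negligible event, a minimizer $\widehat V$ of $\mathcal L_B$ over $\mathcal V$ satisfies*
$$\sqrt{\Phi(\widehat V)}\le\min_{V\in\mathcal V}\sqrt{\Phi(V)}+3\theta.$$

*Proof.* By (5) and a union bound, we may assume that every $V\in\mathcal V$ satisfies
$$\big|\sqrt{\widehat\gamma(S\mid V)}-\sqrt{\Phi(V)}\big|\le\theta\qquad\text{and}\qquad\widehat\gamma(V\mid S)\le\theta^2.$$
Since $\mathcal L_B(V)-\mathcal L_B(S)=\widehat\gamma(S\mid V)-\widehat\gamma(V\mid S)$, we get $\widehat\gamma(S\mid\widehat V)\le\widehat\gamma(S\mid V)+\theta^2$ for every $V\in\mathcal V$. Taking square roots proves the claim. ∎

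### 5.3 Auxiliary Lemmas

**Lemma 7.** *At an active $g$, outside a negligible event, $\Phi_g(V_g^{\rm loc})\le\mathcal R+30\delta\mathcal I$.*

*Proof.* Note that $\tau^2\le\rho^2\le2\mathcal I$. By (4) and Lemma 6 with $\theta^2=3\mathcal I/\delta$, we may assume
$$\Phi(V_0)\le27\mathcal I/\delta\le L\tau^2.$$

Call $T$ *useful* for $V$ if $\gamma(T\mid V)>\tau^2$. We follow one path in the tree, chosen with knowledge of the true distribution. At a node $(j,V,\mathcal C)$, stop if $\Phi(V)\le(\rho+2\tau)^2$ or $j=J$. Otherwise there are two cases.

**Case 1.** More than a fraction $e^{-m\rho^2}$ of $\mathcal C$ is useful. Move to the first merge child whose $T_i$ is useful. Such a child exists except with conditional probability at most $\exp(-e^{m\rho^2})$. Each such move lowers $\Phi$ by more than $\tau^2$, so the cap of $L$ merges is never reached.

**Case 2.** At most that fraction is useful. Move to the sieve child. The path so far is independent of the data in $B_{j+1}$, so (5) applies conditionally.

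Since $\gamma(S\mid V)>(\rho+2\tau)^2$, the set $S$ survives outside a negligible event. A set that is not useful survives with probability at most $e^{-m\rho^2+o(\Delta\mathcal I)}$. Counting the useful sets as well, the expected surviving fraction of $\mathcal C$ is at most $e^{-m\rho^2+o(\Delta\mathcal I)}$. By Markov's inequality, outside a negligible event the surviving fraction is at most $e^{-m(\rho^2-\tau^2/2)}$.

The path has at most $J+L$ moves, so outside a negligible event they all succeed. If the path reached $j=J$, then $S\in\mathcal C$ and (4) would give
$$0\le\log|\mathcal C|\le\log|\mathcal T|-Jm(\rho^2-\tau^2/2)\le-(1-7\delta)\Delta\tau^2/2+o(\Delta\mathcal I),$$
which is impossible for large $n$. So the tree contains a set with $\sqrt{\Phi(V)}\le\rho+2\tau$.

The tree is independent of the data in $\langle3h,4h\rangle$, and its sets have size at most $(L+1)d_0$. It has at most $2^{J+L+1}N^L$ nodes. The logarithm of this number is at most
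$$O(1)+4L\Delta\mathcal I/J\le O(1)+0.4\,\delta^3\Delta\mathcal I\le h\tau^2/2 .$$
Lemma 6 gives $\Phi(V_g^{\rm loc})\le(\rho+5\tau)^2$. Since $\delta\le1/20$, this is at most $\mathcal R+30\delta\mathcal I$. ∎

Call an active point $g$ *exceptional* if $\Phi_g(\widehat T_{c(g)})>8\tau^2$.

**Lemma 8.** *The expected number of exceptional points is $O(1)$.*

*Proof.* For each $T\in\mathcal T$ consider two families of events indexed by blocks:
$$\{\widehat\gamma_{A_i}(T\mid S)>\tau^2\}\ \text{ for all }A_i,\qquad \big\{\sqrt{\widehat\gamma_{A_i}(S\mid T)}<\sqrt{\Phi(T)}-\tau\big\}\ \text{ for pure }A_i .$$
Within a family the events are independent. By (5), each has probability at most $e^{-\delta^3\Delta\mathcal I+o(\Delta\mathcal I)}$.

Let $M=\lceil2/\delta^3\rceil$. The probability that some family has at least $M$ occurring events is at most
$$2|\mathcal T|(n/h)^Me^{-2\Delta\mathcal I+o(\Delta\mathcal I)},$$
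which is negligible by (4) and Assumption 1(c).

Outside this event, the objective in (1) is less than $M$ at $S$, and hence at $\widehat T_c$. Taking $T'=S$, we get $\widehat\gamma_{A_i}(S\mid\widehat T_c)\le\tau^2$ for all but $M$ blocks of residue $c$. By the second family, $\Phi(\widehat T_c)\le4\tau^2$ on all but $2M$ pure blocks of that residue.

Every segment contains a block of each residue, since $\Delta\ge20h$. So at most $14M$ segments have $\Phi(\widehat T_c)>4\tau^2$ for some $c$. They border at most $28M$ change points, which leaves at most $140M$ exceptional points. The negligible event contributes $o(1)$ to the expectation, since there are at most $5K\le 5n/\Delta$ active points. ∎

At an active $g$, condition on all data outside the window and on the random draws. Let $\mathbb E_1$ and $\mathbb E_2$ denote expectation for an observation from the left and right segment, and put
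$$\pi_g=\max\{\mathbb E_1e^{Z},\ \mathbb E_2e^{-Z}\}.$$

**Lemma 9.** *Outside a negligible event, $\pi_g\le\exp\{-(\mathcal I-\Phi_g(V_g)-4\delta\mathcal I)/2\}$.*

*Proof.* Condition on $V=V_g$, which is independent of the data in $\langle2h,3h\rangle$. Let $f_i$ be the true conditional density of $y$ given $x(V)$ on side $i$, namely $N(x(V)^\top b_i,s_i^2)$. Integrals below are over $y$ and the law of $x(V)$.

**Step 1.** Let $v^2=\operatorname{Var}(x(V)^\top(b_1-b_2))$. Gaussian integration gives
$$\Big(\int\sqrt{f_1f_2}\Big)^2=\frac{4s_1s_2}{2s_1^2+2s_2^2+v^2}.$$
Let $u_i$ be the residual of $x^\top\beta^*$ on side $i$ after projection onto $x(V)$, so that $\mathbb Eu_i^2=s_i^2-1$. Then
$$\kappa^2\le v^2+\mathbb E(u_1-u_2)^2\le v^2+2s_1^2+2s_2^2-4 .$$
Since $s_1s_2=e^{\Phi(V)}$ and $4+\kappa^2=4e^{\mathcal I}$, it follows that
$$\int\sqrt{f_1f_2}\le e^{-(\mathcal I-\Phi(V))/2}.\tag{6}$$

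**Step 2.** Put $\lambda=1/(2\delta)$. Hölder's inequality with weights $1-2\delta,\delta,\delta$ gives
$$\mathbb E_1e^Z\le\Big(\int\sqrt{f_1f_2}\Big)^{1-2\delta}\big\{\mathbb E_1(\widehat f_1/f_1)^{-\lambda}\big\}^\delta\big\{\mathbb E_2(\widehat f_2/f_2)^{\lambda}\big\}^\delta.\tag{7}$$
The same bound with the sides exchanged holds for $\mathbb E_2e^{-Z}$.

On side $i$, let $\omega^2=\operatorname{Var}(x(V)^\top(\widehat b_i-b_i))/s_i^2$ and $\chi=\widehat s_i^{\,2}/s_i^2-1$. For independent standard normal $e$ and $\zeta$, the ratio $\widehat f_i/f_i$ is distributed as
$$(1+\chi)^{-1/2}\exp\Big\{\frac{e^2}2-\frac{(e-\omega\zeta)^2}{2(1+\chi)}\Big\}.$$
Its moments of order $\pm\lambda$ are smooth functions of $(\omega,\chi)$ near the origin. They equal one there, and are at least one by Jensen's inequality. So they are at most $1+C(\omega^2+\chi^2)$ near the origin.

Standard Gaussian regression theory shows that $\omega^2$ is distributed as a ratio of independent $\chi^2_{|V|}$ and $\chi^2_{h-|V|+1}$ variables, and that $1+\chi\sim\chi^2_{h-|V|}/(h-|V|)$. We have $|V|=o(\Delta\min\{1,\mathcal I\})$. Chi-squared tail bounds therefore make $\{\omega^2+\chi^2>c_0\min\{1,\mathcal I\}\}$ negligible for each fixed $c_0>0$.

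For small $c_0$, both moments in (7) are then at most $e^{\mathcal I/2}$. Combining this with (6) and $\Phi\ge0$ proves the lemma. ∎

### 5.4 Completing the Proof

By Assumption 1(d), we can take $\delta$ so small that, for large $n$,
$$\mathcal I-\mathcal R\ge35\delta\mathcal I,\qquad(1+\xi)(1-5\delta)\ge1+\tfrac\xi2,\qquad(1+\xi)(\mathcal I-\mathcal R-34\delta\mathcal I)\ge(1+\tfrac\xi2)(\mathcal I-\mathcal R).$$
Apply Lemmas 7 and 9, the monotonicity of $\Phi_g$, and $8\tau^2\le\delta\mathcal I$. With probability $1-o(\alpha)$, every active $g$ satisfies
$$\pi_g\le e^{-(\mathcal I-\mathcal R-34\delta\mathcal I)/2},\qquad\text{and}\qquad\pi_g\le e^{-(1-5\delta)\mathcal I/2}\ \text{ if }g\text{ is not exceptional.}\tag{8}$$
For each $g$, the score function, the event (8) at $g$, and the event that $g$ is exceptional do not involve the data in its window. We condition on everything outside that window.

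**Step 1: counting.** If $g$ is not active, the observations in its window are i.i.d. Each comparison in Algorithm 2 then succeeds with probability at most $1/2$.

If $g$ is within $h$ of a change point and (8) holds, Markov's inequality shows that each comparison fails with probability at most
$$\pi_g^{2\ell}\le e^{-\ell\delta\mathcal I}\le e^{-2}<1/4.$$
The comparisons are conditionally independent, and their number is of order $\Delta\min\{1,\mathcal I\}$. By Hoeffding's inequality, both kinds of flagging error are negligible.

Thus, with probability $1-o(\alpha)$, every flagged point is active and every change point has a flagged active point. Active points of one change point are within $4h$ of each other. Those of different change points are at least $\Delta-4h>4h$ apart. Hence $\widehat K=K_0$, and one active point is retained for each change point.

**Step 2: refinement.** Let $g$ be active for $\eta$, and let
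$$E_g=\{F(j)<F(\eta)\text{ whenever }|j-\eta|\ge w\}.$$
On $E_g$, the value $a=\eta$ satisfies the inequality in (2), and no $a\le\eta-w$ does. The minimum in (2) therefore lies in $[\eta-2\epsilon,\eta]$, so $|\widehat\eta-\eta|\le\epsilon$.

Under (8), as $j$ moves away from $\eta$ in either direction, $e^{F(j)-F(\eta)}$ is a nonnegative supermartingale. Its mean after $w$ steps is at most $\pi_g^w$. The maximal inequality bounds the conditional probability of $E_g^c$ by $2\pi_g^w$.

Recall that $w/2\ge(1+\xi)\bar\epsilon$. At a non-exceptional point,
$$\pi_g^w\le(\alpha/K)^{1+\xi/2}.$$
There are at most $5K$ such points, so by Assumption 1(b) they contribute $o(\alpha)$ in total. At an exceptional point,
$$\pi_g^w\le e^{-(1+\xi/2)\bar\epsilon(\mathcal I-\mathcal R)}\le\alpha\,(\alpha/K)^{\xi(1-\mathcal R/\mathcal I)/2}=o(\alpha).$$
By Lemma 8, the probabilities of being exceptional sum to $O(1)$. These points therefore also contribute $o(\alpha)$. ∎

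## 6 Lower bounds

### 6.1 Auxiliary Lemmas

**Lemma 10.** *Let $a,s>0$ and $\mathcal E=\log(1+a^2/s^2)$. Let $f_\pm$ be the joint density of $w$ independent pairs with $\zeta_t\sim N(0,1)$ and $y_t\mid\zeta_t\sim N(\pm a\zeta_t,s^2)$. Put*
$$G=\{\|y-a\zeta\|_2^2\vee\|y+a\zeta\|_2^2\le16ws^2\}.$$
*Then*
$$\int_G\min(f_+,f_-)\ge\tfrac12\exp\big\{-w\mathcal E/2-2\sqrt{w\mathcal E}\big\}.$$

*Proof.* Direct calculation gives
$$\min(f_+,f_-)=e^{-w\mathcal E/2}\,\widetilde f\,e^{-|Y|},\qquad Y=a\zeta^\top y/s^2,$$
where under the density $\widetilde f$ the $\zeta_t\sim N(0,e^{-\mathcal E})$ and $y_t\sim N(0,s^2)$ are all independent.

Under $\widetilde f$ we have $\mathbb EY^2=w(1-e^{-\mathcal E})\le w\mathcal E$ and $\mathbb E\|y\pm a\zeta\|_2^2\le2ws^2$. By Markov's inequality, $G\cap\{|Y|\le2\sqrt{w\mathcal E}\}$ has $\widetilde f$-probability at least $1/2$. ∎

We next describe the hidden part of the prior. Fix $s>1$, and split $dq$ coordinates into $d$ sections of size $q$. Draw $u$ by choosing one coordinate uniformly and independently in each section and giving it the value $\sqrt{(s^2-1)/d}$. All other entries of $u$ are zero.

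Let $P_m$ be the law of $(z_t,r_t)_{t\le m}$, averaged over $u$, where $z_t\sim N(0,I_{dq})$ and $r_t=u^\top z_t+\varepsilon_t$. Let $Q_m$ be the law under which all $z_t\sim N(0,I_{dq})$ and $r_t\sim N(0,s^2)$ are independent. Put $D_m=\mathrm{KL}(P_m\|Q_m)$.

**Lemma 11.** *If $0<\delta<1$ and $m\log s\le(1-\delta)d\log q$, then $D_m\le d\,q^{-\delta^3}/\delta$.*

*Proof.* Let $\varphi_s$ be the $N(0,s^2)$ density. The likelihood ratio $dP_m/dQ_m$ is the average over $u'$ of $\prod_t\varphi_1(r_t-u'^\top z_t)/\varphi_s(r_t)$. By symmetry we may fix the true vector $u$.

Condition on the responses and on the covariates in the support of $u$. If $u'$ agrees with $u$ exactly on the set $A$ of sections, its term has conditional mean
$$\Lambda_A=\prod_t\frac{\varphi_{s_A}(r_t-u_A^\top z_t)}{\varphi_s(r_t)},\qquad s_A^2=\Big(1-\frac{|A|}d\Big)s^2+\frac{|A|}d,$$
where $u_A$ is the restriction of $u$ to those sections. At most a fraction $q^{-|A|}$ of the $u'$ have agreement set $A$. Jensen's inequality and the subadditivity of $x^\delta$ give
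$$D_m\le\mathbb E\log\sum_Aq^{-|A|}\Lambda_A\le\frac1\delta\log\sum_Aq^{-\delta|A|}\,\mathbb E\Lambda_A^\delta .$$

Put $c=s_A/s$. Each factor of $\Lambda_A$ equals $c^{-1}e^{(Y^2-Y'^2)/2}$, where $Y,Y'$ are standard normal with correlation $c$. Its moment of order $\delta$ is
$$c^{-\delta}(1-\delta^2+\delta^2c^2)^{-1/2}\le c^{-\delta-\delta^2},$$
by the weighted arithmetic-geometric mean inequality. The same inequality gives $c\ge s^{-|A|/d}$. Hence $\mathbb E\Lambda_A^\delta\le q^{\delta(1-\delta^2)|A|}$, and
$$D_m\le\delta^{-1}d\log(1+q^{-\delta^3})\le d\,q^{-\delta^3}/\delta.\qquad∎$$

Lemma 10 involves responses that are atypical under both hypotheses, so we need a bound that holds conditionally on the responses. For $r\in\mathbb R^w$, condition $P_{m_0+w}$ on the last $w$ responses being $r$. Let $\mu_r$ be the resulting joint law of the first $m_0$ observations and the last $w$ covariate vectors. Put
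$$k(r)=\mathrm{KL}\big(\mu_r\,\|\,P_{m_0}\otimes N(0,I_{dq})^{\otimes w}\big).$$

**Lemma 12.** *If $m\ge m_0+32w$ and $\|r\|_2^2\le16ws^2$, then $k(r)\le64wD_m/(m-m_0)$.*

*Proof.* The responses are i.i.d. $N(0,s^2)$ and independent of $u$. Given $u$ and the responses, the $z_t$ are independent with laws $N(r_tu/s^2,\ I-uu^\top/s^2)$.

Two facts follow. Rotating the last $w$ rows shows that $k(r)$ is invariant under rotations of $r$. By data processing, appending coordinates to $r$ cannot decrease $k$. Hence $k(r)\le k(r')$ for every $r'\in\mathbb R^{32w}$ with $\|r'\|_2\ge\|r\|_2$.

For $r'\sim N(0,s^2I_{32w})$, this norm inequality has probability at least $1/2$ by Chebyshev's inequality. The chain rule for divergence gives
$$k(r)\le2\,\mathbb Ek(r')=2(D_{m_0+32w}-D_{m_0}).$$
The increment $D_{i+1}-D_i$ is a constant minus the conditional differential entropy of one observation given $i$ others. By exchangeability it is nondecreasing in $i$. Therefore
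$$D_{m_0+32w}-D_{m_0}\le\frac{32w}{m-m_0}\,D_m.\qquad∎$$

### 6.2 Proof of Theorem 3

Take $\Sigma=I_p$. Let $\epsilon$ be achievable at level $\alpha$, and put $w=2\epsilon+1$. An estimate within $\epsilon$ of a change point identifies it among two candidates at distance $w$.

**Part (i).** We may assume $w\mathcal I\le2\log(K/\alpha)$, since otherwise there is nothing to prove. Then $w=o(\Delta)$ by Assumption 1(c).

Let the coefficients alternate between $\pm\kappa v/2$, where $v$ is a fixed unit vector with $d_0$ equal nonzero entries. Draw the $\eta_k$ independently and uniformly from $\{2k\Delta,\,2k\Delta+w\}$, for $k=1,\dots,K$. All these distributions belong to $\mathcal P$.

This gives $K$ independent binary tests. By Lemma 10 with $a=\kappa/2$ and $s=1$, each has Bayes error
$$\pi\ge\tfrac14\exp\{-w\mathcal I/2-2\sqrt{w\mathcal I}\}.$$
We must have $(1-\pi)^K\ge1-\alpha$, and hence $K\pi\le2\alpha$. Since $K/\alpha\to\infty$, this gives $w\mathcal I/2\ge(1-o(1))\log(K/\alpha)$.

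**Part (ii).** *Step 1: the construction.* Fix $\delta\in(0,1/3)$ and set
$$d=\lfloor(1-\delta)d_0\rfloor,\quad q=\lfloor p/d_0\rfloor,\quad\log s^2=(1-3\delta)\min\{\mathcal R,\mathcal I\},\quad a^2=e^{\mathcal I}-s^2 .$$
The exponent in Lemma 10 is then $\mathcal E=\mathcal I-\log s^2$, and
$$3\delta\mathcal I\le\mathcal E\le(\mathcal I-\mathcal R)_++3\delta\mathcal I .\tag{9}$$
It suffices to prove $w\mathcal E/2\ge(1-o(1))\log(1/\alpha)$ for each fixed $\delta$. So we may assume $w\mathcal E\le2\log(1/\alpha)$. Then $w\mathcal I=O(\log(1/\alpha))$ and $w=o(\Delta)$.

Let $v$ be a fixed unit vector with equal entries on $d_0-d$ coordinates. Draw $u$ as in Section 6.1 on $dq$ other coordinates, which is possible because $d_0-d+dq\le p$. The vector $\beta=av+u$ has $d_0$ nonzero entries and norm $\kappa/2$.

Use the coefficient $\beta$ on $(0,\eta_1]$, the coefficient $-\beta$ on $(\eta_1,2\Delta+w]$, and the coefficient $2\kappa v$ afterwards. Under hypothesis $+$ let $\eta_1=\Delta+w$, and under hypothesis $-$ let $\eta_1=\Delta$. Every realization belongs to $\mathcal P$, since $K\ge2$.

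*Step 2: reduction.* Let $\zeta_t=v^\top x_t$, and let $z_t$ collect the $dq$ hidden coordinates of $x_t$. For $t\le2\Delta+w$ put $r_t=\pm y_t-a\zeta_t$, with the sign that multiplies $\beta$ at time $t$. The pairs $(z_t,r_t)$ have law $P_{2\Delta+w}$ and are independent of the $\zeta_t$.

Outside $W=(\Delta,\Delta+w]$ the sign is known, so these $m_0=2\Delta$ pairs are observed. Call them $O$. After removing independent components with the same law under both hypotheses, the data are $(O,z_W,\zeta_W,y_W)$.

Under hypothesis $\pm$, the pair $(\zeta_W,y_W)$ has the density $f_\pm$ of Lemma 10. Given this pair, $(O,z_W)$ has law $\mu_{r^\pm}$, where $r^\pm=\pm y_W-a\zeta_W$. The Bayes error therefore satisfies
$$\pi\ge\frac12\int_G\min(f_+,f_-)\,\{1-d_{\rm TV}(\mu_{r^+},\mu_{r^-})\}.$$

*Step 3: the hidden coordinates.* Take $m=2\Delta+\lceil\delta\Delta\rceil$. Since $(1+\delta/2)(1-3\delta)<(1-\delta)^2$, the hypothesis of Lemma 11 holds for large $n$. Also $m\ge m_0+32w$ for large $n$, and $d=o(\Delta\mathcal I)$. Lemmas 11 and 12 together with (3) give, uniformly on $G$,
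$$k(r^\pm)\le\frac{64\,w\,d\,q^{-\delta^3}}{\delta^2\Delta}=O\big(q^{-\delta^3}\log(1/\alpha)\big)\to0 .$$
By Pinsker's inequality and the triangle inequality, $d_{\rm TV}(\mu_{r^+},\mu_{r^-})\to0$ uniformly on $G$. For large $n$, Lemma 10 then gives
$$\pi\ge\tfrac18\exp\big\{-w\mathcal E/2-2\sqrt{w\mathcal E}\big\}.\tag{10}$$
Since $\pi\le\alpha\to0$, we obtain $w\mathcal E/2\ge(1-o(1))\log(1/\alpha)$. Now use (9) and let $\delta\downarrow0$. ∎

### 6.3 Proof of Corollary 2

Theorem 1 gives the upper bound. For the lower bound it suffices to consider subsequences along which $\alpha$ converges. If the limit is zero, combine both parts of Theorem 3 with Assumption 1(d). If the limit is positive, then $K\to\infty$. By Assumption 1(d) the second term of $\bar\epsilon$ is then eventually the larger, and part (i) suffices. ∎

### 6.4 Proof of Proposition 4

Use the parameters of part (ii) of the proof of Theorem 3, now assuming $w\mathcal E\le2\log(K/\alpha)$. Again $w=o(\Delta)$.

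Concatenate $K'=\lfloor(K+1)/3\rfloor\ge K/4$ copies of that construction, each with its own independent $u$ and its own independent hypothesis. End each copy with $\Delta$ observations having coefficient $2\kappa v$, and extend the last segment to $n$. This uses $3K'-1\le K$ change points, and it fits because $4K'\Delta\le n$. Every jump has size at least $\kappa$, and every segment is $d_0$-sparse.

The assumption on $\log\log(eK/\alpha)$ ensures that Step 3 still applies, so (10) holds for each copy. The copies are independent, so $K'\pi\le2\alpha$ as in part (i). Hence $w\mathcal E/2\ge(1-o(1))\log(K/\alpha)$. The claim follows from (9) and Assumption 1(d) on letting $\delta\downarrow0$. ∎
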